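# Nonlinear Non-Resonance and Static Stabilization of Systems with Uncontrollable Oscillatory Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study analytic control systems whose linearization has uncontrollable eigenvalues only in the closed left half-plane and away from zero. Such a system is locally exponentially stabilizable by continuous static state feedback, with a Hölder bound in the initial state, if and only if it passes an eigenvector test on its accessibility subspace. In particular, accessibility suffices. The number of oscillatory modes, their resonances and Jordan structure, and the order at which the input reaches them are arbitrary. For accessible feedforward systems in this class, driven by a globally asymptotically stable plant with Hurwitz linearization, the feedback can be made global and arbitrarily small. Finally, we consider an accessible analytic plant with Hurwitz linearization driving a linear system with nonzero imaginary spectrum. A rank condition on the nonlinear moments of the plant is shown to be equivalent to injectivity of the dual steady-state cascade operator, and to imply static stabilizability when the driven system is controllable.

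**Index Terms.** Non-resonance, invariance equations, recursive design, forwarding, critical stabilization, homogeneous feedback, moments.

## I. Introduction

Recursive stabilization and output regulation both lead to the cascade
$$\dot x=a(x,u),\qquad \dot\eta=F\eta+Gh(x,u)\tag{1}$$
of a plant and a linear system. For linear plants, Simpson-Porco, Astolfi and Scarciotti [1] analyze (1) through *steady-state cascade (SSC) operators*, which are built from Sylvester equations. By [1, Theorem 1], when the two spectra are disjoint, the dual SSC operator is injective exactly when the transfer matrix has full row rank on $\mathrm{eig}(F)$. This *non-resonance condition* allows forwarding designs to proceed. Nonlinear SSC operators are also defined in [1], and a nonlinear analogue of the theorem is left there as a major open problem.

Linearization does not settle this problem. The plant $\dot x=-x+u$, $h=x^2$ has zero transfer function, yet it can excite an oscillator of any frequency by mixing two tones. The difficulty is to exploit such effects by static feedback. Brockett's obstruction [2] shows that even controllable systems may have no continuous static stabilizer, and general constructions therefore use time-varying or discontinuous laws. We show that no obstruction arises when the critical modes oscillate, because their phases can replace an external clock.

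*Contributions:* There are three results.

First, Theorem 1 characterizes local exponential stabilizability by continuous static feedback for all analytic systems whose uncontrollable eigenvalues lie in $\mathbb C_{\le0}\setminus\{0\}$. No cascade or input-affine structure is assumed.

Second, Theorem 2 gives global stabilization with arbitrarily small inputs for accessible feedforward systems in this class that are driven by a stable plant. It removes the linear stabilizability assumption from forwarding for such systems.

Third, Theorem 3 gives a nonlinear counterpart of the injectivity and stabilizability statements of [1, Theorem 1], for accessible stable plants and matrices $F$ with nonzero imaginary spectrum.

Section II states these results and proves the third. Section III develops the recursive design behind the first two.

*Notation:* The Euclidean norm is $|\cdot|$, and $\partial$ denotes a Jacobian. We identify $\mathbb C$ with $\mathbb R^2$ when differentiating or transposing real-linear maps. Positive constants $C,c$ may change from line to line. For continuous vector fields, stability statements refer to all solutions.

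## II. The Nonlinear Non-Resonance Condition

### A. Definitions and Interpretation

Consider
$$\dot x=f(x,u)=\sum_{\alpha\in\mathbb N^m}u^\alpha f_\alpha(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{2}$$
where $f$ is real analytic near $(0,0)$, $f(0,0)=0$, and $(A,B)$ is the linearization. The *accessibility subspace* $\mathcal R$ consists of the values at $0$ of the Lie algebra generated by the $f_\alpha$. The system is *accessible* if $\mathcal R=\mathbb R^n$.

By Nagano's theorem [3], there is a smallest germ of an analytic submanifold through $0$ to which all $f(\cdot,u)$, $u$ small, are tangent. We call it the *orbit*. Its tangent space at $0$ is $\mathcal R$. Thus $\mathcal R$ is $A$-invariant, contains the range of $B$, and is unchanged by linear feedback. For a linear system it is the controllable subspace.

### B. Stabilizability by Static Feedback

**Theorem 1 (Non-Resonance and Static Stabilizability).** *Suppose that*
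$$\operatorname{rank}\,[\,A-\lambda I\ \ B\,]=n\quad\text{for }\lambda=0\text{ and for all }\lambda\in\mathbb C_{>0}.\tag{3}$$
*The following statements are equivalent:*

*(i) no left eigenvector of $A$ with imaginary eigenvalue annihilates $\mathcal R$;*

*(ii) there are $C,c,\beta>0$ and a continuous feedback $u=\kappa(x)$, smooth away from $0$, such that every closed-loop solution with $x(0)$ small satisfies*
$$|x(t)|+|u(t)|\le C|x(0)|^\beta e^{-ct},\qquad t\ge0;\tag{4}$$

*(iii) there are $C,c,\beta>0$ such that every small $x(0)$ admits a measurable open-loop input for which (4) holds.*

Item (i) is the Popov–Belevitch–Hautus test with $\mathcal R$ in place of the range of $B$. Every accessible system satisfies it. The implication (iii)$\Rightarrow$(ii) says that, under (3), time dependence, memory and discontinuities are never needed to obtain an estimate of the form (4).

The result becomes global for feedforward systems
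$$\dot x=a(x,u),\qquad \dot\eta_j=F_j\eta_j+g_j(x,\eta_1,\dots,\eta_{j-1},u),\quad j=1,\dots,\ell.\tag{5}$$

**Theorem 2 (Global Forwarding).** *Let $a$ and the $g_j$ be continuous everywhere, analytic near the origin, and zero at the origin. Suppose that*

- *$\partial_xa(0,0)$ is Hurwitz and $\dot x=a(x,0)$ is globally asymptotically stable;*
- *$\mathrm{eig}(F_j)\subset\mathbb C_{\le0}\setminus\{0\}$ for all $j$;*
- *the system (5) is accessible.*

*Then for every $\bar u>0$ there is a continuous static feedback, bounded by $\bar u$, that makes the origin of (5) globally asymptotically stable and gives (4) locally.*

**Remark 1 (Scope of the Hypotheses).** A zero uncontrollable eigenvalue cannot be allowed, because the nonholonomic integrator is accessible and has no continuous static stabilizer [2]. A positive one cannot be allowed either, as $\dot x=x+u^2$ shows. We do not know whether non-real eigenvalues in $\mathbb C_{>0}$ can be allowed.

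The feedback cannot in general be Lipschitz at $0$. The system $\dot\eta=\mathrm i\eta+|\eta|^2\eta+u^4$, $\eta\in\mathbb C$, is accessible and satisfies (3). However, $|u|\le C|\eta|$ gives $\frac{d}{dt}|\eta|>0$ for small $\eta\neq0$. □

**Remark 2 (Stabilization Literature Notes).** Uncontrollable imaginary modes are classically treated by center manifold reduction [4]–[7]. This gives conditions on low-order Taylor coefficients for a small number of modes. Kawski [8] obtained Hölder stabilizers for small-time locally controllable input-affine systems in the plane. Standard forwarding [9]–[11] relies on a first-order action of the input on each appended mode. Quadratic effects are exploited through *time-varying* feedback by Coron and Rivas [12], and in [13] for the rotating uncontrollable modes of a Korteweg–de Vries equation. To our knowledge, a static result of arbitrary dimension and order is new.

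Our design borrows several ideas. Working near a trajectory with controllable linearization is Coron's return method [14], and letting that trajectory shrink with the state is the idea of phantom tracking [15]. Lemma 1 is a form of graded approximation [16], [17]. Lemma 2 adapts the theory of universal nonsingular controls [18], [19]. The new element is a recursion in which each oscillator supplies the clock for its own dither. □

### C. System-Theoretic Properties of the Dual SSC Operator

Return to (1), with $a$ and $h$ analytic near the origin and zero there, and with $h$ taking values in $\mathbb R^p$. Assume that $\partial_xa(0,0)$ is Hurwitz and $\mathrm{eig}(F)\subset\mathrm i\mathbb R\setminus\{0\}$. If $\phi_t$ is the flow of $a(\cdot,0)$, then
$$\mu(x)=-\int_0^\infty e^{-Ft}Gh(\phi_t(x),0)\,dt\tag{6}$$
is the unique analytic germ solving $\partial\mu\,a(\cdot,0)=F\mu+Gh(\cdot,0)$. The *dual SSC operator* is the linear map from real matrices $G$ to analytic germs given by
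$$\mathfrak c_{\rm d}(G)(x,u)=Gh(x,u)+F\mu(x)-\partial\mu(x)a(x,u).$$
The deviation $\zeta=\eta-\mu(x)$ obeys $\dot\zeta=F\zeta+\mathfrak c_{\rm d}(G)(x,u)$. For input-affine plants, this is the operator of [1] multiplied by $u$.

For a small bounded continuous input on $\mathbb R$, the plant has a unique small bounded solution, which depends analytically on the input. For any analytic $g$ with $g(0,0)=0$, substituting power series in the variation-of-constants formula gives a convergent Volterra series (see [20])
$$g(x(t),u(t))=\sum_{k\ge1}\int_{[0,\infty)^k}\mathcal K_k^g(d\tau)\,u(t-\tau_1)\otimes\cdots\otimes u(t-\tau_k),$$
where the $\mathcal K_k^g$ are finite symmetric matrix-valued measures. Put $\mathcal M_k^g(s)=\int e^{-s\cdot\tau}\mathcal K_k^g(d\tau)$ for $s\in(\mathrm i\mathbb R)^k$. We call the matrices $\mathcal M_k=\mathcal M_k^h$ the *nonlinear moments* of the plant. The first one is the transfer matrix of the linearization.

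**Theorem 3 (SSC Operators and Nonlinear Moments).** *Under the assumptions of this subsection, suppose that the plant is accessible. The following statements are equivalent:*

*(i) for each $\lambda\in\mathrm{eig}(F)$, the columns of the matrices $\mathcal M_k(s)$ with $k\ge1$ and $s_1+\dots+s_k=\lambda$ span $\mathbb C^p$;*

*(ii) there are no $\lambda\in\mathrm{eig}(F)$, nonzero row $\psi\in\mathbb C^{1\times p}$ and complex-valued analytic germ $\nu$ such that*
$$\partial\nu(x)a(x,u)=\lambda\nu(x)+\psi h(x,u)\quad\text{for all small }(x,u);\tag{7}$$

*(iii) $\mathfrak c_{\rm d}$ is injective.*

*Moreover,*

*(a) if $(F,G)$ is controllable and (i) holds, then (1) is accessible and has a stabilizer as in Theorem 1(ii);*

*(b) if $G^{\sf T}\ker(\lambda I-F^{\sf T})=\mathbb C^p$ for all $\lambda\in\mathrm{eig}(F)$, and (1) is locally asymptotically stabilized by a continuous feedback vanishing at $0$, then (i) holds.*

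For a linear plant, (i) is the usual non-resonance condition. The hypothesis on $G$ in (b) is the one used in [1, Theorem 1], and it holds for $p$-copy internal models. If $a$ and $h$ are continuous everywhere and the unforced plant is globally asymptotically stable, Theorem 2 makes (a) global.

*Proof.* (i)$\Leftrightarrow$(ii): Given $\lambda,\psi,\nu$ with $\nu(0)=0$, let $g=\psi h+\lambda\nu-\partial\nu\,a$. Differentiation in time multiplies the $k$-th moment of $\nu$ by $s_1+\dots+s_k$. Hence
$$\mathcal M_k^g(s)=\psi\mathcal M_k(s)\quad\text{whenever }s_1+\dots+s_k=\lambda.\tag{8}$$
A solution of (7) has $\nu(0)=0$ and $g=0$, so it contradicts (i).

Conversely, let $\psi\ne0$ annihilate all the matrices in (i) for some $\lambda$. Define $\nu$ by (6) with $(\lambda,\psi)$ in place of $(F,G)$, so that $g(x,0)=0$. Every monomial of $g$ then contains a factor of $u$. Therefore $\mathcal K_k^g$ is carried by the set $\{\min_j\tau_j=0\}$.

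The map $\tau\mapsto(\tau_j-\tau_k)_{j<k}$ is a homeomorphism of this set onto $\mathbb R^{k-1}$. On the hyperplane in (8),
$$s\cdot\tau=\lambda\tau_k+\sum_{j<k}s_j(\tau_j-\tau_k).$$
Thus the image of the measure $e^{-\lambda\tau_k}\mathcal K_k^g$ has zero Fourier transform, and $\mathcal K_k^g=0$ for every $k$.

It follows that $g$ vanishes along all trajectories from $0$ with small inputs. The current input value can be changed with arbitrarily little effect on the state, so $g(x,u)=0$ for all small $u$ and all states $x$ reached in this way. By accessibility, these states have interior points arbitrarily close to $0$ [21]. Analyticity gives $g=0$, which is (7).

(ii)$\Leftrightarrow$(iii): Suppose (7) holds, and let $Fb=\lambda b$ with $b\neq0$. Take real or imaginary parts of $(b\psi,b\nu)$. This gives a real pair $(G,\mu)$ with $G\ne0$ and $\mathfrak c_{\rm d}(G)=0$.

Conversely, let $G\ne0$ and $\mathfrak c_{\rm d}(G)=0$. Some generalized left eigenvector $\varphi$ of $F$, with eigenvalue $\lambda$, has $\varphi G\ne0$. Moving along its Jordan chain, we may assume $\varphi(F-\lambda I)^jG=0$ for all $j\ge1$. Then (6) gives $\varphi F\mu=\lambda\varphi\mu$, so $(\psi,\nu)=(\varphi G,\varphi\mu)$ solves (7).

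(a): If (1) is not accessible, its subspace $\mathcal R$ is annihilated by a left eigenvector $(\varphi_0,\varphi)$ of its linearization. Since $\mathcal R$ projects onto the plant state space, $\varphi\ne0$ and $\varphi F=\lambda\varphi$.

The variables $(x,\varphi\eta)$ form a control system whose accessibility subspace is the image of $\mathcal R$, namely the graph of $-\varphi_0$. Its orbit is therefore the graph of an analytic function $\nu(x)$. Invariance of this graph is (7) with $\psi=\varphi G$, which is nonzero by controllability. This contradicts (ii). Hence (1) is accessible, and Theorem 1 applies.

(b): If (7) has a solution, choose $\varphi$ with $\varphi F=\lambda\varphi$ and $\varphi G=\psi$. Then $|\varphi\eta-\nu(x)|$ is constant along all small trajectories, which excludes asymptotic stability. ∎

*An example.* Let $\dot x=-x+u$ and $h=(x,x^2,\dots,x^p)$. For $k\le p$, the moment $\mathcal M_k(s)$ is the $k$-th unit vector divided by $\prod_j(1+s_j)$, so (i) always holds. One input therefore globally stabilizes every controllable $p$-copy internal model with nonzero imaginary spectrum. The linear non-resonance condition would require at least $p$ inputs.

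## III. Recursive Stabilizer Design with SSC Operators

We first approximate the system by a polynomial cascade. A primal invariance equation then gives a family of steady states with controllable linearization. A dual Sylvester equation along these steady states is used to stabilize one block at a time.

### A. Reduction to a Homogeneous Cascade

Assign positive integer weights $r_j$ to variables $\xi_j$. Inputs, and the clock variables introduced below, have weight one. Set
$$\delta_\tau\xi=(\tau^{r_j}\xi_j)_j\quad(\tau>0),\qquad \|\xi\|=\sum_j|\xi_j|^{1/r_j}.$$
The gauge $\|\cdot\|$ is subadditive. A function $g$ has *weight* $r$ if $g\circ\delta_\tau=\tau^rg$. We use two standard facts.

**(F1)** If a locally Lipschitz curve satisfies $|\dot\xi_j|\le C\|\xi\|^{r_j}$ for all $j$, then $\|\xi(t)\|\le C'e^{C't}\|\xi(0)\|$. To see this, differentiate $\sum_j|\xi_j|^{2\bar r/r_j}$, where $\bar r=\prod_jr_j$. By the Arzelà–Ascoli theorem, such curves with $\|\xi(0)\|\le1$ are precompact on bounded time intervals.

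**(F2)** (Rosier [22].) Let $g$ be a continuous vector field whose $j$-th component has weight $r_j$, with $0$ asymptotically stable. Then there is a positive definite homogeneous $C^1$ function $Q$ with $\partial Q\,g\le-cQ$.

A *homogeneous cascade* is a system $\dot x=\hat f(x,u)$ of the form
$$\dot x_k=\lambda_kx_k+p_k(x_{<k},u),\qquad k=1,\dots,q.\tag{9}$$
Here $\lambda_k\in\mathbb C_{\le0}\setminus\{0\}$. The block $x_k$ has weight $r_k$, and lies in $\mathbb R$ if $\lambda_k$ is real and in $\mathbb C$ otherwise. Each $p_k$ is a polynomial of weight $r_k$ in the real coordinates. We say that (9) *approximates* $f$ if all Taylor monomials in the $k$-th block of $f-\hat f$ have weight greater than $r_k$.

**Lemma 1 (Accessible Approximation).** *Let (2) be accessible, with $\mathrm{eig}(A)\subset\mathbb C_{\le0}\setminus\{0\}$.*

*(a) In suitable local analytic coordinates, (2) is approximated by an accessible homogeneous cascade.*

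*(b) Suppose that (2) consists of a subsystem with state $X$, followed by one block $\dot\eta=\lambda\eta+g(X,u)$, real or complex as above. Then any coordinates and weights as in (a) for the subsystem can be completed to such coordinates for (2) by $\eta-\mu(X)$, with $\mu$ polynomial and a suitable weight.*

The proof is in Appendix A. In (b), the approximation error of the last block depends only on $(X,u)$.

### B. Dither Design with the Primal Invariance Equation

Fix an accessible cascade (9). Introduce one clock for each oscillatory block:
$$W=\{w\in\mathbb C^q: w_k=0\text{ if }\operatorname{Re}\lambda_k<0\},\qquad \dot w=Sw,\qquad S=\operatorname{diag}(\lambda_k).$$
The flow $e^{St}$ is an isometry of $W$.

**Lemma 2 (Regular Steady States).** *There are continuous maps $d$ and $\pi=(\pi_k)$ on $W$, smooth away from $0$ and of weights $1$ and $r_k$, such that for all $w\ne0$*
$$\partial\pi(w)Sw=\hat f(\pi(w),d(w)),\tag{10}$$
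*and the linearization of (9) along $t\mapsto(\pi,d)(e^{St}w)$ is controllable on $[0,1]$.*

The proof is in Appendix B. It is the only place where $\lambda_k\neq0$ is needed.

The clocks are fictitious, and we will eliminate them one at a time. Let $W_k=\{w\in W:w_1=\dots=w_k=0\}$. Consider the first $k$ blocks of (9) with $u=\kappa(x_{\le k},w)$ and $\dot w=Sw$, $w\in W_k$. We call $\kappa$ a *tracking law of level $k$* if it is continuous, has weight one, and satisfies the following.

**(T1)** Every solution satisfies $x_{\le k}-\pi_{\le k}(w)\to0$.

**(T2)** For $w\ne0$, $\kappa$ is smooth near $(\pi_{\le k}(w),w)$ and equals $d(w)$ at this point. The transition matrix of the closed-loop linearization in $x_{\le k}$ along the steady state satisfies $|\Phi(t,w)|\le Ce^{-ct}$ for $|w|=1$.

The dither $d$ is a tracking law of level $0$. Since $W_q=\{0\}$, a tracking law of level $q$ is a static feedback.

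**Lemma 3 (Uniform Tracking).** *Under a tracking law, writing $x$ for $x_{\le k}$,*
$$\|x(t)\|\le C\big(e^{-ct}\|x(0)\|+|w|\big).\tag{11}$$
*For every $\theta>0$ there is $T$ such that all solutions satisfy*
$$\|x(t)-\pi_{\le k}(w(t))\|\le\theta(\|x(0)\|+|w|),\qquad t\ge T.$$

*Proof.* There is $T_0$ such that $\|x(0)\|\ge T_0|w|$ implies $\|x(t)\|\le\|x(0)\|/2$ for some $t\in[1,T_0]$. Otherwise, normalize $\|x(0)\|=1$ and let $T_0\to\infty$. By (F1), we obtain a solution with $w=0$ that contradicts (T1).

Each solution thus has sampling times $t_j$, with gaps in $[1,T_0]$, such that $\|x(t_{j+1})\|\le\max\{\|x(t_j)\|/2,\,C|w|\}$. Together with (F1), this gives (11).

For $|w|=1$, (T2) gives an open neighborhood of the steady states from which convergence is uniform. Solutions from a compact set enter it within a bounded time, since otherwise (F1) again gives a solution contradicting (T1). By homogeneity, convergence is uniform over $\|x(0)\|\le1$ and $\theta'\le|w|\le1$, for each $\theta'>0$. For $|w|\le\theta'$ with $\theta'$ small, the required bound follows from (11). ∎

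### C. Forwarding with the Dual SSC Operator

**Proposition 1 (Recursive Step).** *If there is a tracking law of level $k-1$, then there is one of level $k$.*

Let $\kappa$ be the law of level $k-1$. If $\operatorname{Re}\lambda_k<0$, the same law works. Indeed, $x_k-\pi_k(w)$ is the state of a stable linear system with vanishing input, and the linearization is block triangular.

Suppose now that $\lambda_k$ is imaginary. Abbreviate
$$X=x_{<k},\quad x=x_k,\quad \lambda=\lambda_k,\quad r=r_k,\quad \Pi=\pi_{<k}.$$
Points of $W_{k-1}=\mathbb C\times W_k$ are denoted by $z$.

*1) The dual operator.* For $z\ne0$, let $(\mathcal A,\mathcal B)(z)$ and $(\mathcal C,\mathcal D)(z)$ be the Jacobians in $(X,v)$, at $(\Pi(z),0)$, of
$$\hat f_{<k}(X,\kappa(X,z)+v)\qquad\text{and}\qquad p_k(X,\kappa(X,z)+v),$$
respectively. Define
$$M(z)=-\int_0^\infty e^{-\lambda t}\mathcal C(e^{St}z)\Phi(t,z)\,dt,\qquad P(z)=\int_0^\infty\Phi(t,z)^{\sf T}\Phi(t,z)\,dt.$$
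Because $e^{St}$ is an isometry, the $z$-derivatives of $\Phi$ of order $j$ are $O((1+t)^je^{-ct})$, locally uniformly in $z\neq0$. Hence $M$ and $P$ are smooth. Writing a prime for the derivative along $Sz$,
$$M'+M\mathcal A-\lambda M=\mathcal C,\qquad P'+\mathcal A^{\sf T}P+P\mathcal A=-I.\tag{12}$$
The first equation is the dual Sylvester equation along the steady state. Set
$$\Gamma=\mathcal D-M\mathcal B,\qquad e=X-\Pi(z),\qquad \zeta=x-\pi_k(z)-M(z)e.$$
Then $\Gamma$ has weight $r-1$ and $\zeta$ has weight $r$.

When $\dot z=Sz$, the linearized equation for $\zeta$ is $\dot\zeta=\lambda\zeta+\Gamma(z)v$. It is a quotient of the controllable system in Lemma 2. By compactness, there is therefore $\gamma>0$ with
$$\int_0^1|\Gamma(e^{St}z)^{\sf T}e^{\lambda t}\xi|^2dt\ge\gamma|\xi|^2,\qquad |z|=1,\ \xi\in\mathbb C.\tag{13}$$

*2) The clock and the feedback.* Let $\chi:[0,\infty]\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. For $y\in\mathbb C$ of weight $r$ and $w\in W_k$, put
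$$Z(y,w)=\Big(\chi\big(|y|^{1/r}/|w|\big)\,|y|^{1/r-1}y,\ w\Big),\qquad \rho=\max\{|y|^{1/r},|w|\},$$
with $Z(0,w)=(0,w)$. The map $Z$ is continuous, has weight one, and is smooth away from $(0,0)$. It satisfies
$$\rho/2\le|Z|\le2\rho,\qquad Z(e^{\lambda t}y,e^{St}w)=e^{St}Z(y,w).\tag{14}$$
With two gains $\sigma,\epsilon\in(0,1]$, the new law is
$$u=\kappa(X,z)+v,\quad z=Z(y,w),\quad v=-\sigma|z|^{2-r}\frac{\Gamma(z)^{\sf T}\zeta}{U},\quad U=\sqrt{|z|^{2r}+|\zeta|^2},\tag{15}$$
evaluated at $y=\epsilon x$. We set $v=0$ when $z=0$. Since $|v|\le C\sigma|z|$, the law is continuous, and it has weight one.

When $x$ is large, its own phase drives the dither. When $x$ is small relative to the remaining clocks, they take over.

*3) Convergence.* The next lemma allows small errors and a more general $y$, as needed for Theorem 2. Let $N=\|X\|+\rho$. Let $\iota=1$ if $|y|^{1/r}\ge|w|$, and $\iota=0$ otherwise.

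**Lemma 4 (Low-Gain Convergence).** *There is $\sigma>0$ such that the following holds for all small $\epsilon>0$. Let $(X,x,y,w)$ be locally Lipschitz on $[0,\infty)$, with $\dot w=Sw$ and $u$ given by (15). Suppose that, almost everywhere,*
$$\begin{gathered}|\dot x_j-\lambda_jx_j-p_j(x_{<j},u)|\le\iota\epsilon N^{r_j}\quad(j\le k),\\ |\dot y-\lambda y|\le\epsilon|\dot x-\lambda x|,\qquad |y|\le\epsilon|x|.\end{gathered}\tag{16}$$
*If $w=0$, then $N\to0$. If $w\ne0$, then eventually $z=(0,w)$, and $(e,\zeta)\to0$.*

*Proof.* The hypotheses are invariant under dilations and time shifts. Since $|\dot x-\lambda x|\le CN^r$, the curve $(X,y,w)$ satisfies (F1), uniformly in $\sigma$ and $\epsilon$.

*Step 1: approach to the steady states.* Choose $c_0$ with $\|\Pi(z)\|\le c_0\rho$. Put $R=4(c_0+1)$ and let $0<\theta\le1/(2R)$. Take $T$ from Lemma 3 for $\kappa$, with tolerance $\theta/4$. We claim that, for all small $\sigma$ and $\epsilon$,
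$$|\rho(t)-\rho(0)|\le\theta N(0),\qquad \|e(t)\|\le\theta N(0),\qquad t\in[T,2T].\tag{17}$$
If not, normalize $N(0)=1$ and pass to a limit of counterexamples with $\sigma,\epsilon\to0$. The limit satisfies $\dot y=\lambda y$ and $\dot X=\hat f_{<k}(X,\kappa(X,z))$. By (14), $\dot z=Sz$ and $\rho$ is constant. Lemma 3 then gives $\|e\|\le\theta/2$ on $[T,2T]$, a contradiction.

If $N(0)>R\rho(0)$, then (17) yields
$$N(T)\le\|e(T)\|+(c_0+1)\rho(T)\le\big[\theta+(c_0+1)(R^{-1}+\theta)\big]N(0)\le N(0)/2.$$
If $0<N(0)\le R\rho(0)$, then on $[T,2T]$ we have $\rho\ge\rho(0)/2$ and $\|e\|\le2\theta R\rho$. In particular, $N(T)\le(c_0+2)\rho(T)\le R\rho(T)$, so this second case repeats forever.

Thus either $N\to0$, which forces $w=0$ and finishes the proof, or from some time on
$$z\ne0,\qquad \|e\|\le4\theta R|z|.\tag{18}$$
We assume (18) from now on.

*Step 2: a dissipation inequality.* Take $\theta$ small enough that $\kappa$ is smooth on the set (18). By homogeneity it suffices to compute at a time when $|z|=1$. The derivative $\partial_yZ$ is bounded there and vanishes where $\iota=0$, so $\dot z=Sz+O(\iota\epsilon)$. Equations (10) and (12) give
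$$\dot e=\mathcal Ae+\mathcal Bv+O(\Delta),\qquad \dot\zeta=\lambda\zeta+\Gamma v+O(\Delta),\qquad \Delta=|e|^2+|v|^2+\iota\epsilon.\tag{19}$$
The constants do not depend on $\sigma$ or $\epsilon$. They also do not depend on the size of $\zeta$, because $x$ enters its own equation in (9) only through $\lambda x$.

Let $V(e,z)$ be the function of weight $r$ that equals $e^{\sf T}P(z)e$ for $|z|=1$. Multiplication by $\lambda$ is skew-symmetric, and $U\ge\max\{1,|\zeta|\}$. After fixing $\theta$ small enough, (12), (15) and (19) therefore give
$$\dot U\le-|v|^2/\sigma+C_1\Delta,\qquad \dot V\le-\tfrac12|e|^2+C_2(|v|^2+\iota\epsilon).$$
Put $L=U+2(C_1+1)V$. Fix $\sigma$ small enough for Step 1 and to absorb the positive terms in $|v|^2$. Restoring the scale, with $\hat e=\delta_{1/|z|}e$ and $\hat v=v/|z|$, we obtain
$$\dot L\le|z|^r\Big(-|\hat e|^2-\frac{|\hat v|^2}{2\sigma}+C_3\iota\epsilon\Big).\tag{20}$$

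*Step 3: decrease while the new clock runs.* Call an interval $I=[j,j+1]$ *active* if $\iota(t_0)=1$ for some $t_0\in I$. On such an interval, normalize $|z(t_0)|=1$. Then (14) and (16) give $|x(t_0)|\ge2^{-r}/\epsilon$. On $I$,
$$z(t)=e^{S(t-t_0)}z(t_0)+O(\epsilon),\qquad \zeta(t)=e^{\lambda(t-t_0)}x(t_0)+O(1).$$
Hence $\zeta/U=e^{\lambda(t-t_0)}\xi+O(\epsilon)$ with $|\xi|=1$. For small $\epsilon$, (13) gives $\int_I|\hat v|^2\ge\sigma^2\gamma/2$, while $\frac12\le|z|^r\le2$ on $I$.

By (20), the change of $L$ over $I$ is at most $-\sigma\gamma/8+2C_3\epsilon$. For small $\epsilon$, and without the normalization,
$$L(j+1)-L(j)\le-\frac{\sigma\gamma}{32}\max_I|z|^r.$$
On inactive intervals $L$ does not increase. Since $L\ge0$, the sum of $\max_I|z|^r$ over the active intervals is finite.

If $w=0$, every interval is active. Hence $z\to0$, and $N\to0$ by (18).

If $w\ne0$, then $|z|\ge|w|>0$, so only finitely many intervals are active. Afterwards $z=(0,w)$, and (20) shows that $\zeta$ is bounded and that $e$ and $v$ are square integrable. Their derivatives are bounded, so $e,v\to0$. Thus $\Gamma^{\sf T}\zeta\to0$ and, by (19), $\dot\zeta-\lambda\zeta\to0$. Applying (13) on $[t,t+1]$ gives $\zeta(t)\to0$. ∎

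*Proof of Proposition 1.* Closed-loop solutions with $y=\epsilon x$ satisfy (16), so Lemma 4 gives (T1).

For (T2), take $\epsilon$ so small that $\epsilon|\pi_k(w)|<1$ for $|w|=1$. Near the steady states we then have $z=(0,w)$. The law (15) is smooth there and equals $d(w)$ on the steady states. Its linearization for $|w|=1$ is
$$\dot\zeta=\lambda\zeta-\sigma\Gamma\Gamma^{\sf T}\zeta,\qquad \dot e=\mathcal Ae-\sigma\mathcal B\Gamma^{\sf T}\zeta.$$
Here $|\zeta|$ is nonincreasing. If it is constant on a unit interval, then $\Gamma^{\sf T}\zeta=0$ and $\dot\zeta=\lambda\zeta$ there, so $\zeta=0$ by (13). By compactness, the time-one map for $\zeta$ is a uniform contraction. The triangular system is therefore uniformly exponentially stable. ∎

Denote the resulting laws by $\kappa_0=d,\kappa_1,\dots,\kappa_q$.

### D. Local Stabilization: Proof of Theorem 1

Apply a linear feedback that makes the controllable eigenvalues stable. This changes none of (i)–(iii), and by (3) it gives $\mathrm{eig}(A)\subset\mathbb C_{\le0}\setminus\{0\}$. Choose analytic coordinates $(x',x'')$ in which the orbit is $\{x''=0\}$. Then
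$$\dot x''=(A_0+E(x,u))x'',\qquad E(0,0)=0,\tag{21}$$
where $A_0$ is the map induced by $A$ on $\mathbb R^n/\mathcal R$. Statement (i) says that $A_0$ is Hurwitz.

(i)$\Rightarrow$(ii): The restriction to the orbit is accessible, so we may choose $x'$ as in Lemma 1(a). Give $x''$ a weight larger than all the $r_k$. Then $f$ equals $(\hat f(x',u),A_0x'')$ up to terms of higher weight.

By (11), the feedback $\kappa_q(x')$ makes this leading part asymptotically stable. Take $Q$ from (F2). The inequality $\dot Q\le-cQ$ persists, with a smaller $c$, if $\kappa_q$ is replaced by a function of weight one that is smooth away from $x=0$ and close to $\kappa_q$ on the unit sphere.

The terms of higher weight add $O(\|x\|)Q$ to $\dot Q$. Hence $\|x(t)\|\le Ce^{-ct}\|x(0)\|$ near $0$. There we also have $|x|+|u|\le C\|x\|\le C|x|^\beta$, where $1/\beta$ is the largest weight. This proves (4).

(ii)$\Rightarrow$(iii) is immediate.

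(iii)$\Rightarrow$(i): Suppose $\varphi A_0=\lambda\varphi$ with $\varphi\ne0$ and $\lambda$ imaginary. Start from $x(0)=(0,\tau\xi)$, where $\varphi\xi\ne0$ and $\tau>0$ is small. By (4), $|E|\le C\tau^\beta e^{-ct}$. Since $|e^{A_0t}|\le Ce^{ct/2}$, Gronwall's inequality gives $|x''(t)|\le C\tau e^{ct/2}$. Then (21) implies
$$|e^{-\lambda t}\varphi x''(t)-\tau\varphi\xi|\le C\tau^{1+\beta},\qquad t\ge0.$$
For small $\tau$, this contradicts $x''(t)\to0$. ∎

### E. Global Stabilization: Proof of Theorem 2

Put each $F_j$ in real triangular form, so that the appended blocks are real or complex scalars. Every leading subsystem of (5) is accessible. Apply Lemma 1(a) to the plant and Lemma 1(b) to the blocks in turn, and construct the laws $\kappa_k$ for the resulting cascade.

As in Section III-D, $\kappa_k(\cdot,0)$ gives (4) locally for each leading subsystem. We show by induction that each such subsystem has a continuous global stabilizer $K_k$ with $\sup|K_k|<\bar u$ that equals $\kappa_k(\cdot,0)$ near $0$. Only global attractivity remains to be checked at each step.

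All blocks of the plant are stable, so its law at $w=0$ is $d(0)=0$. The zero feedback starts the induction. For a stable appended block, take $K_k=K_{k-1}$.

For an oscillatory block, use the notation and gains of Section III-C with $w=0$. Let $Q(X)$ be given by (F2) for $\hat f_{<k}(X,\kappa(X,0))$. By continuity and homogeneity, there are $C_4$ and a small sublevel set $\Omega$ of $Q$ such that the true subsystem, with $u=\kappa(X,z)+v$, satisfies
$$\dot Q\le-cQ\quad\text{whenever }X\in\Omega\text{ and }\|X\|\ge C_4(|z|+|v|).\tag{22}$$
Take $\Omega$ inside the coordinate chart, and so small that $K_{k-1}=\kappa(\cdot,0)$ on it. Let $\chi_0(X)\in[0,1]$ be continuous, equal to $1$ near $0$, and supported in the interior of $\Omega$.

Let $y$ be the radial projection of $\epsilon x$ onto the disc of radius $\vartheta^r$. With $z$ and $v$ from (15), define
$$K_k=\kappa(X,\chi_0z)+\chi_0v\quad(X\in\Omega),\qquad K_k=K_{k-1}\quad(X\notin\Omega).$$
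This feedback is continuous and equals $\kappa_k(\cdot,0)$ near $0$. Since $|z|+|v|\le C\vartheta$, it tends uniformly to $K_{k-1}$ as $\vartheta\to0$.

By the induction hypothesis, $X$ reaches $\Omega$ along every solution. For small $\vartheta$, (22) shows that it stays there, and that eventually $N\le C\vartheta$ and $\chi_0=1$. The last block cannot escape in finite time, because its equation is linear with bounded forcing.

The approximation errors depend only on $(X,u)$, so they are $O(N^{r_j+1})$. The first condition in (16) thus eventually holds if $\vartheta$ is small. The other two hold because radial projection is $1$-Lipschitz, fixes $0$, and commutes with rotations. Lemma 4 gives $X\to0$ and $y\to0$, and hence $x\to0$. ∎

## IV. Conclusions

For analytic systems whose uncontrollable eigenvalues are nonzero and in the closed left half-plane, an eigenvector test on the accessibility subspace decides exponential stabilizability, in the sense of (4), by continuous static feedback. For accessible stable plants driving oscillatory internal models, the corresponding non-resonance condition is a rank condition on nonlinear moments, or equivalently injectivity of the dual SSC operator.

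Two questions remain. The design is low-gain and does not assign the decay rate, so it does not cover non-real unstable uncontrollable modes. It also uses a model of the plant, and we do not know whether it can be tuned from measured moments alone, as the low-gain linear designs of [1] can.

## Appendix A. Proof of Lemma 1

(a) Call real local coordinates with weights $r_i$ *admissible* if every Taylor monomial in the $i$-th component of $f$ has weight at least $r_i$. Unit weights are admissible.

Give $f_\alpha$ the order $|\alpha|$, and add orders under brackets. In admissible coordinates, the $i$-th component of a bracket of order $l$ has only monomials of weight at least $r_i-l$. It therefore vanishes at $0$ if $r_i>l$. By accessibility, the brackets of order at most some $l_0$ span $\mathbb R^n$ at $0$, so all admissible weights are at most $l_0$.

Choose admissible coordinates and weights that maximize $\sum_ir_i$. Let $\hat f$ retain the terms of weight exactly $r_i$ in each component. We claim that $\hat f$ is accessible.

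Suppose not. Its brackets are homogeneous, so each takes its value at $0$ in a single weight space. After linear changes within the weight spaces, its accessibility subspace is $\{x''=0\}$ for a nonempty group of coordinates $x''$, and its orbit is a graph $x''=\mu(x')$. Dilations preserve the orbit, so each $\mu_i$ is a polynomial of weight $r_i$.

Replace $x''$ by $x''-\mu(x')$. This preserves admissibility and makes $\{x''=0\}$ invariant for $\hat f$. Every monomial in the $x''$-components of $\hat f$ now contains a factor from $x''$. We can therefore raise the weights of all the $x''$ by one and retain admissibility. This contradicts maximality.

The components of $\hat f$ of a given weight are linear in the states of that weight, plus a polynomial in $u$ and states of lower weight. These linear parts are the diagonal blocks of the block triangular matrix $A$. Putting them in real Jordan form gives (9).

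(b) Keep the coordinates and weights of $X$. Maximize the admissible weight $r$ of $x=\eta-\mu(X)$ over polynomials $\mu$ vanishing at $0$. The weight is bounded as in (a).

The accessibility subspace of the resulting $\hat f$ projects onto the $X$-space. Its intersection with $\{X=0\}$ is invariant under multiplication by $\lambda$, so it is either the whole last block or zero. In the second case, the orbit of $\hat f$ is the graph of a polynomial $\tilde\mu(X)$ of weight $r$. Then $x-\tilde\mu(X)$ is admissible with weight $r+1$, a contradiction. ∎

## Appendix B. Proof of Lemma 2

Assume $W\ne\{0\}$, and let $n$ be the real dimension of (9). Along
$$\dot x=\hat f(x,u),\qquad \dot\psi=-\psi\,\partial_x\hat f(x,u),$$
put $H=\psi\,\partial_u\hat f(x,u)$. The linearization is uncontrollable on $[0,1]$ exactly when $H\equiv0$ there for some $\psi(0)\ne0$.

The derivative $H^{(j)}(0)$ is a polynomial in $\xi=(x(0),\psi(0))$ and the $j$-jet of $u$ at $0$. Define the real algebraic set $\mathcal Z_j\subset\mathbb R^{2n}\times\mathbb R^{m(j+1)}$ by
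$$|\psi(0)|=1,\qquad H(0)=\dots=H^{(j)}(0)=0.$$
We use the dimension theory of real algebraic and semialgebraic sets in [23, Section 2.8].

*Step 1: the codimension of $\mathcal Z_j$ tends to infinity.* It is nondecreasing, because $\mathcal Z_{j+1}\subset\mathcal Z_j\times\mathbb R^m$. Suppose that it is finite and constant for $j\ge j_0$. A proper algebraic subset of an irreducible set has smaller dimension. Hence each such $\mathcal Z_j$ contains $\mathcal V\times\mathbb R^{m(j-j_0)}$ for some irreducible component $\mathcal V$ of $\mathcal Z_{j_0}$. One component occurs infinitely often. A point of it gives $\xi$ and a $j_0$-jet such that $H\equiv0$ for every polynomial input with that jet.

On bounded intervals, every piecewise constant input is a bounded almost-everywhere limit of such polynomials. So $H\equiv0$ for all piecewise constant inputs applied from $\xi$.

Consider the polynomial vector fields $Y$ with $\psi(t)Y(x(t))\equiv0$ along all these trajectories. Switching to an arbitrary input value at time $t$ shows that they include every $\hat f_\alpha$ with $\alpha\ne0$. Differentiating after such a switch shows that they are closed under brackets with every $\hat f_\alpha$. They therefore contain the Lie ideal generated by the $\hat f_\alpha$, $\alpha\ne0$.

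Since $\hat f_0(0)=0$ and (9) is accessible, this ideal spans $\mathbb R^n$ at $0$. It thus spans near $0$, and everywhere by dilation. This forces $\psi(0)=0$, a contradiction.

*Step 2: choice of the dither.* Fix $j$ with $\operatorname{codim}\mathcal Z_j>2n+\dim_{\mathbb R}W$, and $J$ with $2J>j$. Let $l$ range over the oscillatory blocks, and write $\lambda_l=\mathrm i\omega_l$. Choose positive integers $N_l$ increasing so fast that every sum
$$\sum_ln_lN_l\omega_l,\qquad n_l\in\mathbb Z,\quad |n_l|\le J\max_kr_k,\tag{23}$$
is either zero or larger than $\max_k|\lambda_k|$ in modulus. For $|w|=1$, set
$$d(w)=\sum_l\sum_{i=1}^J\operatorname{Re}\big(b_{li}\,w_l^{\,iN_l}\big),\qquad b_{li}\in\mathbb C^m.$$

For each such $w$, some $w_l$ is nonzero. Its terms generate all sinusoids at $J$ distinct positive frequencies, whose $j$-jets are arbitrary. The real-linear map from $b=(b_{li})$ to the $j$-jet of $d(e^{St}w)$ is therefore onto.

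Consequently, the semialgebraic set of $(b,w,\xi)$ for which $\xi$ and this jet lie in $\mathcal Z_j$ has dimension smaller than that of the $b$-space. Choose $b$ outside its projection. Then every trajectory driven by $d(e^{St}w)$, $|w|=1$, has controllable linearization on $[0,1]$.

*Step 3: the steady state.* We solve (10) on $|w|=1$ block by block. Inductively, $p_k(\pi_{<k},d)$ is a linear combination of monomials of degree at most $Jr_k$ in the variables $w_l^{N_l}$ and $\bar w_l^{N_l}$. Differentiation along $Sw$ multiplies each monomial by $\mathrm i\omega$, with $\omega$ of the form (23).

Since $\lambda_k\ne0$, we have $\mathrm i\omega\ne\lambda_k$. Dividing each coefficient by $\mathrm i\omega-\lambda_k$ defines $\pi_k$, which is real when the block is real. Finally, extend $d$ and $\pi$ to $W$ by homogeneity. Since $e^{St}$ preserves $|w|$, both (10) and controllability persist. ∎
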